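# Nearly Linear Regret for Demand Response Pricing on a Long Lossy Feeder Metered Only at the Substation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Wang and Zhang proposed a demand response pricing strategy that learns from the aggregate response of users with quadratic costs, and reported regret logarithmic in the horizon $T$. They suggested that line losses could be added by taking the network topology into account. We examine this on a known uniform resistive feeder with $N$ users and normalized resistance $0<r\le 1/8$. The utility broadcasts one price and observes only the substation power, with additive Gaussian noise. Once $N$ exceeds a fixed power of $\log T$, the minimax regret for i.i.d. uniform targets is $N+r^2T/N$, up to powers of $\log T$. The lower bound holds for every target sequence in a fixed positive range, although the noiseless substation response determines every user's cost. The upper bound is attained without using the topology. If the utility also observes the sum of the users' meters, the regret for i.i.d. uniform targets falls to $N\,\mathrm{polylog}\,T$.

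## I. Introduction

In a demand response program, a utility pays its customers to reduce consumption, usually without knowing their costs. Li, Wang and Zhang [1] model this as an online problem. In each time slot the utility receives a target, commits to one price, and observes a noisy response. With quadratic costs the total response is affine in the price, and they report logarithmic regret for a strategy that regresses the total on the price.

That strategy scales well because it needs only one aggregate measurement. The model omits power flow, and the authors express the belief that losses can be handled through the topology of the network. We ask whether one aggregate measurement still gives logarithmic regret when losses are present.

With losses there are two different aggregates. The *billing total* is the sum of the reductions at the users' meters. It is unchanged when users exchange locations, so it cannot by itself reveal the losses. The *delivered response* is the reduction seen at the substation. This is the quantity that has to meet the target, and it is the one our utility observes.

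We show that the regret is then nearly linear in $T$ on a long uniform feeder, even when every line parameter is known. The best price depends on how much of the delivered response comes from users and how much from avoided losses, since only the first part costs the users anything. We construct two populations for which this split differs noticeably, while their delivered responses agree to exponential accuracy at every admissible price. Neither varying targets nor price experiments can separate them within the horizon.

### A. Literature Review

For affine responses, logarithmic regret goes back to Lai and Robbins [2]. Jia, Tong and Zhao [3] prove upper and lower bounds of order $\log T$ for demand response with finitely many target levels. In revenue maximization [4] and memoryless linear-quadratic control [5], uninformative optimal actions lead to lower bounds of order $\sqrt T$. Exploration removes the ambiguity in those problems, whereas it does not help in ours.

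The closest work with a network is that of Mieth and Dvorkin [6]. They obtain sublinear regret using nodal prices, nodal measurements and a lossless linearization of power flow. Gómez et al. [7] estimate elasticities from aggregate consumption by perturbing individual prices. We know of no earlier regret lower bound caused by line losses.

Liu [8] classifies the minimax regret of fixed, affinely parameterized families of linear-quadratic-Gaussian systems. There, regret is linear exactly when two indistinguishable models need different controllers. Our model has no indistinguishable pair, yet polylogarithmically many users make its regret nearly linear.

Our construction is an instability result for a nonlinear inverse problem, in the spirit of Mandache [9]. His counting argument gives two distant coefficients with almost the same data. It does not separate a prescribed functional of the coefficients, which is what a regret bound requires.

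We borrow several tools. The feeder equations are the resistive case of those of Baran and Wu [10], and we solve them by contraction as in [11]. The long-feeder limit and its rescaling to an initial value problem appear in [12]. We also use Le Cam's two-point method [13], the familiar use of orthogonal polynomials to match moments, and the self-normalized bound of [14].

### B. Contribution of this paper

For the uniform resistive feeder with additive meter noise, we prove the following.

- If $N$ exceeds a fixed power of $\log T$, every policy that observes only the substation has worst-case regret at least of order $N+r^2T/(N\,\mathrm{polylog}\,T)$. This holds although all cost coefficients are identifiable.
- For i.i.d. uniform targets, polynomial regression combined with the lossless pricing rule matches this bound up to powers of $\log T$. Knowledge of the topology therefore improves the worst-case regret by at most such a factor.
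- For the same targets, observing both aggregates gives regret $N\,\mathrm{polylog}\,T$.

Section II gives the model and main results, and Section III treats the offline problem. Section IV describes the construction and the online strategy. Section V concludes. Full proofs are in the Appendix.

## II. Model and Problem Formulation

### A. User Model

There are $N$ users, $i=0,\dots,N-1$, each with a baseline load of one unit. Reducing consumption by $x$ costs user $i$ the amount $\frac12\beta_ix^2$. This is the case $\alpha_i=0$ of [1], so our lower bound also covers any larger class with unknown linear terms.

Put $a_i=1/\beta_i$. The unknown *population* is $a\in[\underline a,\bar a]^N$, where $0<\underline a<\bar a$ are known. Its mean is $m_a=\frac1N\sum_i a_i$.

The utility posts a price $p\in[0,\bar p]$, where $\bar p=1/\bar a$. In the notation of [1], $p=N\lambda_t$. User $i$ reduces consumption by $a_ip$, leaving the load $L_i=1-a_ip\in[0,1]$.

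### B. Feeder Model

User $i$ sits at bus $i$ of a path. Bus $0$ is the far end and bus $N$ is the substation. Every segment has resistance $r/N^2$, with $0<r\le1/8$, and there is no reactive power. The voltages satisfy

$$
N^2(v_{i+1}-2v_i+v_{i-1})=\frac{rL_i}{v_i}\quad(0\le i<N),\qquad v_{-1}=v_0,\quad v_N=1. \tag{1}
$$

We use the solution near $v\equiv1$, given by Lemma 1 below. On a long feeder the baseline voltage drop is about $r/2$.

The line currents and the substation power, both divided by $N$, are

$$
j_i=\frac1N\sum_{l\le i}\frac{L_l}{v_l}=\frac Nr(v_{i+1}-v_i),\qquad P(L)=j_{N-1}.
$$

The delivered response per user is $q_a(p)=P(\mathbf 1)-P(\mathbf 1-pa)$. In slot $t$ the utility observes

$$
Z_t=Nq_a(p_t)+\sum_i\epsilon_i^t, \tag{2}
$$

where the $\epsilon_i^t$ are i.i.d. $\mathcal N(0,\sigma^2)$ and $\sigma>0$. Losses are thus computed at the mean loads. We make this choice because (1) need not have a real solution for Gaussian loads. Setting $r=0$ recovers the observation in [1].

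### C. Problem Formulation

We fix the capacity at $Y=N$, so the target in slot $t$ is $Nd_t$. We assume $d_t\in[d_{\min},d_{\max}]$, with $0<d_{\min}<d_{\max}\le\underline a\bar p$.

As in [1], the objective is the users' cost plus half the squared mismatch, divided by $N$. Up to a term that does not depend on the price, its expectation is

$$
J_a(p,d)=\frac{m_a}{2}p^2+\frac N2\big(q_a(p)-d\big)^2. \tag{3}
$$

### D. Online Algorithm and Regret

A policy $\pi$, possibly randomized, chooses $p_t$ from $d_t$ and the past. It knows $T$ and every model parameter except $a$. Its regret is

$$
R(\pi,a)=\mathbb E\sum_{t=1}^T\Big[J_a(p_t,d_t)-\min_{p\in[0,\bar p]}J_a(p,d_t)\Big].
$$

Throughout, $T\ge3$. The letters $c,C$ denote positive constants that depend only on $\underline a,\bar a,\sigma,d_{\min},d_{\max}$. In particular they do not depend on $r$, $N$ or $T$.

### E. Summary of main results

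**Theorem 1.** *There is an absolute constant $B$ such that, if $N\ge C\log^BT$, every policy that observes only (2) satisfies*

$$
\sup_aR(\pi,a)\ge c\left(N+\frac{r^2T}{N\log^BT}\right).
$$

*This holds for every target sequence in $[d_{\min},d_{\max}]$, even if it is revealed in advance. It also holds for random targets that are independent of the noise and the population.*

For fixed $r$ and the smallest admissible $N$, the bound is $T/\mathrm{polylog}\,T$. For a given large $N$, it is at least $cr^2T/N^2$ for all $T\le\exp(cN^{1/B})$.

**Theorem 2.** *Let the targets be i.i.d. uniform on $[d_{\min},d_{\max}]$. For all $N$ and $a$, Algorithm 1 with observations (2) satisfies*

$$
R(\pi,a)\le C\left(N\log^{13}T+\frac{r^2T}{N}\right).
$$

*If it also observes the billing total $Nm_ap_t$ with $\mathcal N(0,N\sigma^2)$ noise, then $R(\pi,a)\le CN\log^{13}T$. The two noises may be correlated within a slot.*

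## III. Offline optimal solution

We first collect the properties of the power flow.

**Lemma 1.** *For complex loads with $\max_i|L_i|<8/5$, (1) has exactly one solution with all $|v_i-1|\le1/3$. It is analytic in $L$, it satisfies $|j_i|\le12/5$, and*

$$
P(L)=\frac1N\sum_iL_i+\frac rN\sum_ij_i^2. \tag{4}
$$

*The function $q_a$ is analytic and bounded by $5$ on the disk $|p-\bar p/2|<\bar p$. On $[0,\bar p]$ we have $m_a\le q_a'\le m_a+Cr$ and $-C\le q_a''\le0$.*

Differentiating (3) gives $\partial_pJ_a=Nq_a'\,(\phi_a-d)$, where

$$
\phi_a(p)=q_a(p)+\frac pN\cdot\frac{m_a}{q_a'(p)}. \tag{5}
$$

By Lemma 1, $\underline a\le\phi_a'\le C$, $\phi_a(0)=0$ and $\phi_a(\bar p)\ge d_{\max}$. The optimal price is therefore $p_a^*(d)=\phi_a^{-1}(d)\ge c$, and

$$
cN\big(p-p_a^*(d)\big)^2\le J_a(p,d)-J_a(p_a^*(d),d)\le CN\big(p-p_a^*(d)\big)^2. \tag{6}
$$

Without losses, the ratio $m_a/q_a'$ in (5) equals one. With losses, the utility needs $m_a$ as well as the curve $q_a$. Exact knowledge of the curve would be enough.

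**Proposition 1.** *If $q_a=q_{\tilde a}$ on an interval of positive length, then $a=\tilde a$.*

## IV. Online strategy and regret analysis

### A. Two populations with almost the same response

The next theorem shows that the recovery in Proposition 1 is exponentially unstable, even for the single number $m_a$.

**Theorem 3.** *There is an absolute constant $b$ with the following property. Let $k\ge2$ be an integer, $N\ge k^b$ and $0<r\le1/8$. Let $a^\circ=(\mu,\dots,\mu)$ with $\mu>0$. Then there are slopes $a_i=\mu(1+\delta_i)$, with $|\delta_i|\le1/(10k)$, such that*

$$
|q_a(p)-q_{a^\circ}(p)|\le5\,(0.9)^k\quad\text{for all complex $p$ with }|\mu p-1|\le9/8,
$$

*and*

$$
m_a-\mu\ge\mu\,r\,k^{-b}.
$$

*Sketch of proof.* At the price $1/\mu$, which is used only in the analysis, the population $a^\circ$ has no load and draws no power. Suppose another population also draws no power at that price. Then some of its users supply their neighbors, and this exchange dissipates energy. By (4), its mean slope must exceed $\mu$. We therefore look for a population, not too close to $a^\circ$, whose response agrees with $q_{a^\circ}$ to order $k$ at $1/\mu$.

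On a long feeder, the linearized conditions say that the first $k+1$ even moments of the profile $\delta$ vanish. A Legendre polynomial satisfies them. Moment equations are exponentially ill-conditioned, however, so a direct use of the inverse function theorem allows only an exponentially small $\delta$.

To avoid this, we replace the price by a parameter in which the power flow extends to a slit plane. The linearized equations have a right inverse of polynomial norm on functions that are analytic in most of that plane (Lemma 3). The nonlinear and discretization errors are such functions (Lemma 5). A fixed point argument then gives a profile of size $1/\mathrm{poly}(k)$. The details are in Appendices B–D.

Theorem 1 follows by taking $k$ proportional to $\log T$.

### B. Iterative polynomial regression

The matching strategy replaces the linear regression of [1] by a polynomial one. Let $k=\lceil2\log_2T\rceil$ and $n_1=k^{13}$. Let $f(p)=(1,x,\dots,x^k)^\top$, where $x=2p/\bar p-1$.

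**Algorithm 1.**

1. In slots $t\le n_1$, post $p_t=\bar p\,t/n_1$.
2. After each slot $t\ge n_1$, regress $Z_\tau/N$ on $f(p_\tau)$, $\tau\le t$, with ridge penalty $1$. Call the fitted polynomial $\hat q_t$.
3. Without billing totals, set $\hat\phi_t(p)=\hat q_t(p)+p/N$. With billing totals, divide them by $N$ and regress them on $p_\tau$ with the same penalty to get $\hat m_t$. In that case set
$$\hat\phi_t(p)=\hat q_t(p)+\frac{p\,\hat m_t}{N\max\{\hat q_t'(p),\underline a\}}.$$
4. Post a price $p_{t+1}\in[0,\bar p]$ that minimizes $|\hat\phi_t(p)-d_{t+1}|$.

Neither version uses $r$ or the layout of the feeder.

## V. Conclusion

On a long uniform resistive feeder, the logarithmic regret of [1] cannot be obtained from the substation measurement alone. For i.i.d. uniform targets and $N\ge C\log^BT$, the minimax regret is $N+r^2T/N$ up to logarithmic factors. Adding the billing total removes the term that is linear in $T$.

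We have not computed $B$, and the proof gives a large value. The result is therefore asymptotic, and it makes no numerical prediction for the 100 users simulated in [1]. The exact power of $\log T$ remains open. So do nonuniform feeders, reactive power, and noise that passes through the power flow equations.

## Appendix

### A. Preliminaries

We write $\|g\|_S$ for the supremum of $|g|$ on $S$. The unmarked norm is the supremum on $[0,1]$, or the maximum norm of a vector. The notation $k^{O(1)}$ stands for a bound $k^A$ with $A$ an absolute constant.

Markov's inequality states that a polynomial $g$ of degree at most $k$ satisfies $\|g'\|_I\le2k^2\|g\|_I/|I|$ on an interval $I$. It has two consequences, the second by Taylor expansion.

- **(M1)** We have $|g|\ge\|g\|_I/2$ on some subinterval of $I$ of length $|I|/(4k^2)$.
- **(M2)** At complex distance at most $\varrho$ from $I$, we have $|g|\le e^{2k^2\varrho/|I|}\|g\|_I$.

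*Proof of Lemma 1.* System (1) is equivalent to

$$
1-v_i=\frac r{N^2}\sum_l\big(N-\max\{i,l\}\big)\frac{L_l}{v_l}.
$$

For $\|v-\mathbf 1\|\le1/3$, the right side has modulus at most $0.3$ and Lipschitz constant at most $0.45$. Iteration from $v=\mathbf 1$ therefore converges uniformly to the unique solution, which is analytic in $L$. Also $|j_i|\le\frac85\cdot\frac32$. Summing $L_i/N=v_i(j_i-j_{i-1})$ by parts, with $j_{-1}=0$, gives (4).

In every iterate, $1-v_i$ has nonnegative Taylor coefficients in $L$. The same then holds for $1/v_i$ and for $P$, whose linear part is $\frac1N\sum_iL_i$. The loads are nonnegative for $p\in[0,\bar p]$, so $q_a'\ge m_a$ and $q_a''\le0$ there.

On the stated disk, $|1-a_ip|\le3/2$, so $q_a$ is analytic and $|q_a|\le5$. By (4), $|q_a(p)-m_ap|\le Cr$ on that disk. Cauchy's estimates give the remaining bounds. ∎

### B. The long-feeder limit

Let $\kappa=\pi/2$. Let $h$ be the inverse of the error function near $0$, so that $h'=\frac{\sqrt\pi}2e^{h^2}$. Define

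$$
E(z)=h(\sqrt z)^2,\qquad U(z)=e^{-E(z)},\qquad w(z)=1+2zE'(z)=\sum_{n\ge0}\omega_nz^n.
$$

Differentiating twice shows that $\bar V(s)=U(zs^2)$ solves

$$
\bar V''=-\kappa z/\bar V,\qquad \bar V(0)=1,\quad \bar V'(0)=0. \tag{7}
$$

This is the continuum form of (1) for equal loads, with the far-end voltage scaled to one. Note that $w(zs^2)=1-s\bar V'(s)/\bar V(s)$.

For $0<\eta\le1/2$, put

$$
\Omega_\eta=\{z\in\mathbb C:\ |1-sz|>\eta|z|\ \text{ for all }s\in[0,1]\}.
$$

A nonzero $z$ lies in $\Omega_\eta$ exactly when $\operatorname{dist}(1/z,[0,1])>\eta$. The set is star-shaped about $0$, avoids $[1,\infty)$, and lies in $|z|<1/\eta$. Its $\eta/8$-neighborhood lies in $\Omega_{\eta/2}$, as one checks separately for $|z|\le1/2$ and $|z|\ge1/2$.

**Lemma 2.**

*(a) $E$ extends analytically to $\mathbb C\setminus[1,\infty)$, and $|U|^{\pm1}\le\eta^{-O(1)}$ on $\Omega_\eta$.*

*(b) Every $\omega_n$ is positive. There is a real $\rho\in L^1[0,1]$ such that $\omega_n=2+\int_0^1s^{n-1}\rho(s)\,ds$ for all $n\ge1$.*

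*Proof.* We use three classical facts.

- An inverse branch of an entire function continues along every path that avoids its critical and asymptotic values [15].
- If $g$ is analytic and injective on a disk of radius $\varrho$, then $|g''/g'|\le4/\varrho$ at the center (Bieberbach's inequality [16]).
- As $|t|\to\infty$ with $\operatorname{Re}t\ge0$, we have $1-\operatorname{erf}t=e^{-t^2}(\sqrt\pi\,t)^{-1}(1+O(t^{-2}))$ [17, §7.12].

(a) The error function has no critical points. Its only finite asymptotic values are $\pm1$. Indeed, a path to infinity with any other finite limit would eventually avoid the imaginary axis, and by oddness we may place it in the right half-plane. The expansion would then make $t^2+\log t$ converge along it, which is impossible.

Hence $h$ continues along every path in $\mathbb C\setminus\{\pm1\}$. In particular it is an odd analytic function off $(-\infty,-1]\cup[1,\infty)$. This gives the extension of $E$, together with boundary values on both sides of $(1,\infty)$.

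Every branch of $h$ on a disk is injective, being a right inverse of $\operatorname{erf}$. With $y=\sqrt z$ we have $w-1=yh''(y)/h'(y)$. Therefore

$$
|w(z)-1|\le\frac{4|y|}{\operatorname{dist}(y,\{\pm1\})}\le\frac{4|y|(1+|y|)}{|1-z|}.
$$

Since $w$ is analytic at $0$ and $w(0)=1$, it follows that

$$
|w(z)-1|\le A\,\frac{|z|}{|1-z|} \tag{8}
$$

for an absolute constant $A$. For nonzero $z\in\Omega_\eta$ we obtain

$$
|E(z)|=\left|\int_0^1\frac{w(sz)-1}{2s}\,ds\right|\le\frac A2\int_0^1\frac{ds}{|1/z-s|}=O\big(\log(1/\eta)\big).
$$

This proves (a).

(b) The equation for $h'$ shows that all odd Taylor coefficients of $h$ are positive. Hence all $\omega_n$ are positive.

To study $z$ near $1$, put $\xi=-\log(1-y)$. Then $|\operatorname{Im}\xi|\le\pi$ and $\operatorname{Re}\xi$ is large. For real $z<1$ we have $\xi=g(E)$, where

$$
g(E)=-\log(1-\operatorname{erf}\sqrt E)=E+\tfrac12\log(\pi E)+O(1/E).
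$$

This expansion holds for large $E$ in the right half-plane. Cauchy's estimate gives $g'(E)=1+1/(2E)+O(E^{-2})$ for $|\arg E|\le\pi/4$.

By contraction, $g(E)=\xi$ has exactly one solution with $|E-\xi|\le\log|\xi|$, and it is analytic in $\xi$. It equals $E(z)$ for real $\xi$, and hence throughout the half-strip. Consequently

$$
w(z)-1=\frac y{1-y}\,\frac{dE}{d\xi}=\frac y{1-y}\left(1-\frac1{2\xi}+O(|\xi|^{-3/2})\right).
$$

Thus $(1-z)w(z)\to2$ uniformly as $z\to1$ in the slit plane. On the slit, $y$ is real and $\operatorname{Im}(1/\xi)=O(|\xi|^{-2})$. So as $x\downarrow1$,

$$
\operatorname{Im}w(x+\mathrm i0)=O\big((x-1)^{-1}|\log(x-1)|^{-3/2}\big),
$$

which is integrable.

For $n\ge1$, deform Cauchy's integral for $\omega_n$ to a keyhole contour around $[1,\infty)$. By (8), $w$ is bounded at infinity, so the large circle contributes nothing in the limit. The small circle around $1$ contributes $2$. Hence

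$$
\omega_n=2+\frac1\pi\int_1^\infty\operatorname{Im}w(x+\mathrm i0)\,x^{-n-1}dx.
$$

Take $\rho(s)=\pi^{-1}\operatorname{Im}w(1/s+\mathrm i0)$. ∎

In the rest of Appendices B–D, we fix $k\ge2$ and put $\eta=k^{-2}$ and $\Omega=\Omega_\eta$. Let $\mathcal E_k$ be the space of real even polynomials of degree at most $2k$.

**Lemma 3.** *Let $F$ be bounded and analytic on $\Omega$, with real Taylor coefficients $F_n$ at $0$. There is a unique $\psi=\mathcal SF\in\mathcal E_k$ such that*

$$
\int_0^1\psi(s)\,w(zs^2)\,ds=F(z)+O(z^{k+1})\qquad(z\to0).
$$

*It satisfies $\|\mathcal SF\|\le k^{O(1)}\|F\|_\Omega$.*

*Proof.* The conditions are $\omega_n\int_0^1\psi(s)s^{2n}ds=F_n$ for $n\le k$. They have a unique solution, because $\omega_n>0$ and the Gram matrix of the monomials is nonsingular.

Write $\psi(s)=\Pi(s^2)$ with $\Pi(x)=\sum_{n\le k}\gamma_n\omega_nx^n$, and let $Q(x)=\sum_{n\le k}\gamma_nx^n$. Then

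$$
\int_0^1\psi^2=\sum_{n\le k}\gamma_nF_n=\frac1{2\pi\mathrm i}\oint Q(\xi)F(1/\xi)\frac{d\xi}\xi,
$$

where the contour is the curve at distance $2\eta$ from $[0,1]$. On it, $|\xi|\ge2\eta$, and $|Q|\le e^4\|Q\|$ by (M2). Applying (M1) to the left side gives

$$
\|\psi\|^2\le k^{O(1)}\|Q\|\,\|F\|_\Omega. \tag{9}
$$

It remains to bound $\|Q\|$ in terms of $\|\Pi\|=\|\psi\|$. Choose an absolute $n_0\ge1$ with $\int_0^1s^{n_0-1}|\rho|\le1$. Write the parts of $Q$ and $\Pi$ of degree at least $n_0$ as $x^{n_0}\tilde Q$ and $x^{n_0}\tilde\Pi$. By Lemma 2(b),

$$
\tilde\Pi(x)=2\tilde Q(x)+\int_0^1\tilde Q(sx)\,s^{n_0-1}\rho(s)\,ds.
$$

Therefore $\|\tilde Q\|\le\|\tilde\Pi\|$.

Taylor's theorem and Markov's inequality give $\|\tilde\Pi\|\le(2k^2)^{n_0}\|\Pi\|$. They also give $|\gamma_n\omega_n|\le(2k^2)^n\|\Pi\|$ for $n<n_0$. Hence $\|Q\|\le k^{O(1)}\|\psi\|$, and (9) completes the proof. ∎

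### C. The finite feeder

Put $s_i=i/N$. For $e\in\mathbb C^N$, consider the recursion

$$
N^2(V_{i+1}-2V_i+V_{i-1})=-\kappa\,\frac{z+e_i}{V_i},\qquad0\le i<N. \tag{10}
$$

We measure its distance from the solution of (7) by

$$
X_i=\big(V_i-\bar V(s_i),\ N(V_{i+1}-V_i)-\bar V'(s_i)\big)^\top,\qquad-1\le i<N.
$$

**Lemma 4.** *There is $K$ with $4\le K\le k^{O(1)}$ and the following property. Let $z\in\Omega_{\eta/2}$, $1/N\le\varepsilon\le K^{-2}$ and $\|e\|\le\varepsilon$. Start (10) forward with $\|X_{-1}\|\le\varepsilon$, or backward with $\|X_{N-1}\|\le\varepsilon$. Then the recursion is well defined, and for $-1\le i<N$ we have $\|X_i\|\le K\varepsilon$ and $|V_i|\ge1/K$.*

*Proof.* By Lemma 2(a) and (7), the quantities $z$, $1/\bar V$, $\bar V$ and the first three derivatives of $\bar V$ are bounded by $k^{O(1)}$ on $[-1,1]$.

The linearization of (7) is $y''=\kappa zy/\bar V^2$. It has the solutions $\bar V-s\bar V'$ and $\int_0^sdt/\bar V(t)$, whose Wronskian is $1$. Let $\Phi$ be the corresponding fundamental matrix, so that

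$$
\Phi'=M\Phi,\qquad M=\begin{pmatrix}0&1\\ \kappa z/\bar V^2&0\end{pmatrix}.
$$

These formulas bound $\Phi$, $\Phi^{-1}$ and their first two derivatives by $k^{O(1)}$.

Suppose $\|X_i\|\le\sqrt\varepsilon$. If $K$ is a large enough power of $k$, the denominator in the next step has modulus at least $\frac12\min|\bar V|$. Taylor expansion then gives, in either direction,

$$
X_{i\pm1}=\big(\mathrm{Id}\pm M(s_i)/N\big)X_i+O\big(k^{O(1)}\varepsilon/N\big).
$$

The error collects terms of sizes $\|X_i\|^2/N$, $\|e\|/N$ and $1/N^2$, and its exponent does not depend on $K$. Also

$$
\Phi(s_{i\pm1})^{-1}\big(\mathrm{Id}\pm M(s_i)/N\big)=\Phi(s_i)^{-1}+O\big(k^{O(1)}/N^2\big).
$$

So $\Phi(s_i)^{-1}X_i$ changes by at most $k^{O(1)}\varepsilon/N$ per step. After at most $N$ steps, $\|X_i\|\le k^{O(1)}\varepsilon$. For large $K$ this is at most $K\varepsilon\le\sqrt\varepsilon$, which closes the induction. Enlarging $K$ also gives $|V_i|\ge1/K$. ∎

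From now on, $N$ is at least a sufficiently large absolute power of $k$. Let $U_i(z)$ solve (10) with $e=0$ and $U_{-1}=U_0=1$. Its initial error is at most $k^{O(1)}/N$. By Lemma 4, all its errors $X_i$ are at most $k^{O(1)}/N$ on $\Omega_{\eta/2}$. Cauchy's estimate then gives, on $\Omega$,

$$
W_i(z):=1-\frac{2zU_i'(z)}{U_i(z)}=w(zs_i^2)+O\big(k^{O(1)}/N\big),\qquad0\le i<N. \tag{11}
$$

Next, run (10) backward with a general $e$, starting from the same substation data $V_N=U_N$ and $V_{N-1}=U_{N-1}$. Define

$$
H(z,e)=N(V_0-V_{-1})/\kappa.
$$

This measures the current left over at the far end of the feeder.

**Lemma 5.** *$H$ is analytic for $z\in\Omega$ and $\|e\|<K^{-2}$. For $\|e\|\le K^{-2}/2$,*

$$
\Big|H(z,e)-\frac1N\sum_ie_iW_i(z)\Big|\le2K^4\|e\|^2.
$$

*Proof.* Lemma 4 with $\varepsilon=K^{-2}$ shows that $H$ is analytic and $|H|\le1$. Also $H(z,0)=0$. By Cauchy's estimates along complex lines in $e$, it suffices to identify the linear part.

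The first-order variation $\dot V$ vanishes at $i=N-1$ and $i=N$. It satisfies

$$
N^2(\dot V_{i+1}-2\dot V_i+\dot V_{i-1})=\kappa z\dot V_i/U_i^2-\kappa e_i/U_i.
$$

For $\lambda$ near $1$, the sequence $\lambda U_i(z/\lambda^2)$ solves (10) with $e=0$. Its derivative at $\lambda=1$ is $y_i=U_i-2zU_i'$. So $y$ solves the homogeneous form of the last equation, with $y_{-1}=y_0=1$.

Put $D_i=y_i\dot V_{i+1}-\dot V_iy_{i+1}$. The two equations give $N^2(D_i-D_{i-1})=-\kappa e_iW_i$. Since $D_{N-1}=0$ and $D_{-1}=\dot V_0-\dot V_{-1}$, summing yields

$$
N(\dot V_0-\dot V_{-1})/\kappa=\frac1N\sum_ie_iW_i.\qquad∎
$$

### D. Proof of Theorem 3

*Step 1: choice of the profile.* For $\delta\in\mathcal E_{k+1}$, put $\delta_i=\delta(s_i)$ and define

$$
\zeta(z)=z+\frac{r\,U_N(z)^2}\kappa,\qquad G_\delta(z)=\frac{H\big(z,\,\zeta(z)(\delta_i)_i\big)}{\zeta(z)}.
$$

We have $|\zeta|\le k^{O(1)}$ on $\Omega$. Hence $G_\delta$ is defined when $\|\delta\|$ is below a suitable negative power of $k$. Its singularities at the zeros of $\zeta$ are removable, because $H(z,0)=0$.

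Apply Lemma 5 and (11), and replace the Riemann sum by an integral. By Markov's inequality, the integrand $\delta(s)w(zs^2)$ has derivative at most $k^{O(1)}\|\delta\|$. We obtain

$$
G_\delta(z)=\int_0^1\delta(s)w(zs^2)\,ds+F_\delta(z),\qquad\|F_\delta\|_\Omega\le k^{O(1)}\|\delta\|\Big(\|\delta\|+\frac1N\Big). \tag{12}
$$

The Taylor coefficients of $F_\delta$ are real and depend continuously on $\delta$.

Let $\Lambda$ be the Legendre polynomial of degree $2k+2$. It is orthogonal to $\mathcal E_k$ on $[0,1]$, and it satisfies $\|\Lambda\|=1$ and $\int_0^1\Lambda^2=1/(4k+5)$.

Let $\varepsilon=k^{-A}$ for a large absolute constant $A$, and let $N\ge1/\varepsilon$. By (12) and Lemma 3, the continuous map

$$
\psi\mapsto-\mathcal SF_{\varepsilon\Lambda+\psi}
$$

sends the ball $\{\psi\in\mathcal E_k:\|\psi\|\le\varepsilon\}$ into itself. By Brouwer's theorem it has a fixed point $\psi$. For $\delta=\varepsilon\Lambda+\psi$, orthogonality gives

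$$
G_\delta(z)=O(z^{k+1}),\qquad\frac\varepsilon{\sqrt{4k+5}}\le\|\delta\|\le2\varepsilon\le\frac1{10k}. \tag{13}
$$

Set $a_i=\mu(1+\delta_i)$.

*Step 2: the responses agree.* For $z$ near $0$, define a price $p(z)$ by

$$
r\big(\mu p(z)-1\big)=\kappa z/U_N(z)^2.
$$

Since $U_N(0)=1$, we have $p(0)=1/\mu$ and $p'(0)\ne0$. The voltages $U_i/U_N$ solve (1) for the population $a^\circ$ at this price.

The loads of $a$ at the same price satisfy $rL_i=-\kappa(z+\zeta\delta_i)/U_N^2$. Let $V$ be the backward solution with $e_i=\zeta\delta_i$, and put $v_i=V_i/U_N$. Then $v$ satisfies (1) for these loads, except for the condition at the far end. There, (13) gives $v_0-v_{-1}=O(z^{k+1})$.

Thus $(v_0,\dots,v_N)$ solves (1) exactly once $L_0$ is replaced by

$$
L_0+\frac{N^2}r\,v_0(v_0-v_{-1})=L_0+O(z^{k+1}).
$$

At $z=0$, Lemma 4 gives $|v_i-1|\le1/4$. So for small $z$ this is the solution of Lemma 1. By construction, its substation power $N(v_N-v_{N-1})/r$ equals that of $a^\circ$. Since $P$ is analytic, $\Delta=q_a-q_{a^\circ}$ has a zero of order at least $k+1$ at $1/\mu$.

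On the disk $|\mu p-1|<5/4$, the loads of both populations have modulus at most $\frac54+\frac94\|\delta\|<\frac85$. Hence $\Delta$ is analytic there and $|\Delta|\le5$. The Schwarz lemma gives $|\Delta|\le5(0.9)^{k+1}$ for $|\mu p-1|\le9/8$.

*Step 3: the means differ.* At $p=1/\mu$, the population $a^\circ$ has $P=0$, and so by Step 2 does $a$. The loads of $a$ at this price are $L_i=-\delta_i$. Identity (4) gives

$$
m_a-\mu=\frac\mu N\sum_i\delta_i=\frac{\mu r}N\sum_ij_i^2. \tag{14}
$$

By (M1), $\delta$ has constant sign and modulus at least $\|\delta\|/2$ on an interval of length $1/(4(2k+2)^2)$. This interval contains $n$ buses, with $n$ of order $N/k^2$.

Across these buses, the real increments $j_i-j_{i-1}=-\delta_i/(Nv_i)$ have one sign and modulus at least $3\|\delta\|/(8N)$. Hence $\sum_ij_i^2$ is at least an absolute constant times $n^3\|\delta\|^2/N^2$. By (13) and (14), $m_a-\mu\ge\mu rk^{-b}$ for an absolute $b$. We enlarge $b$ to cover all the conditions placed on $N$. ∎

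### E. Proof of Theorem 1

We use two pairs of populations. Neither pair depends on the targets, and in each case we bound the sum of the two regrets. It therefore suffices to treat a deterministic target sequence.

*The term $N$.* Consider the constant populations with slopes $\underline a$ and $\bar a$. Their responses are $g(\underline ap)$ and $g(\bar ap)$ for a single concave function $g$ with $g'\ge1$. By (5), their functions $\phi$ differ by at least $(\bar a-\underline a)p$. Their optimal prices therefore differ by at least $c$. The first price has the same law under both, so by (6) their regrets sum to at least $cN$.

*The term in $T$.* We may assume $r^2T\ge N^2$, since otherwise the first term dominates. Then $r/N\ge T^{-1/2}$ and $N\le T$.

Apply Theorem 3 with $\mu=(\underline a+\bar a)/2$ and $k=\lceil C_1\log T\rceil$, and take $B=2b$. For large $C_1$, the population $a$ lies in $[\underline a,\bar a]^N$. The hypothesis on $N$ ensures $N\ge k^b$. Cauchy's estimate gives $|\Delta|+|\Delta'|\le C(0.9)^k$ on $[0,\bar p]$.

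At $p=p^*_{a^\circ}(d_t)\ge c$, formula (5) yields

$$
\phi_a-\phi_{a^\circ}=\Delta+\frac pN\left(\frac{m_a-\mu}{q_a'}-\frac{\mu\Delta'}{q_a'q_{a^\circ}'}\right)\ge\frac{cr}{Nk^b}-C(0.9)^k.
$$

For large $C_1$, the second term is at most half the first. Since $\phi_a'\le C$, the two optimal prices differ in every slot by at least $\gamma=cr/(Nk^b)$.

By the chain rule, the Kullback–Leibler divergence between the two laws of the whole history is at most $NT\|\Delta\|_{[0,\bar p]}^2/(2\sigma^2)$. For large $C_1$ this is at most $1/2$. By Pinsker's inequality, their total variation distance is then at most $1/2$. Hence, for every $t$,

$$
\mathbb E_a\big(p_t-p_a^*(d_t)\big)^2+\mathbb E_{a^\circ}\big(p_t-p_{a^\circ}^*(d_t)\big)^2\ge\gamma^2/4.
$$

By (6), the two regrets sum to at least $cNT\gamma^2\ge cr^2T/(N\log^BT)$. ∎

### F. Proof of Theorem 2

Each slot has regret at most $CN$, so we may assume that $T$ is large.

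*Regression error.* By Lemma 1, the Taylor coefficients of $q_a$ in the variable $x$ are at most $5\cdot2^{-n}$ in modulus. Hence there is a vector $\theta$ with $\|\theta\|_2\le C$ such that $q_a-\theta^\top f$ and its derivative are at most $C/T$ on $[0,\bar p]$.

Let $\Gamma_t=\mathrm{Id}+\sum_{\tau\le t}f(p_\tau)f(p_\tau)^\top$. We use [14, Theorem 1]. For predictable regressors and conditionally $\sigma$-sub-Gaussian noise $\nu_\tau$, it states that with probability at least $1-1/T$,

$$
\Big\|\sum_{\tau\le t}\nu_\tau f(p_\tau)\Big\|_{\Gamma_t^{-1}}^2\le2\sigma^2\log\big(T\sqrt{\det\Gamma_t}\big)\quad\text{for all }t.
$$

Here $\det\Gamma_t\le(1+T)^{k+1}$. The ridge penalty and the approximation error each add at most $C$ to the $\Gamma_t$-norm of the coefficient error. So the polynomial $g_t=\hat q_t-\theta^\top f$ satisfies

$$
\sum_{\tau\le t}g_t(p_\tau)^2\le Ck^2. \tag{15}
$$

In the same way, when billing totals are used, $(\hat m_t-m_a)^2\sum_{\tau\le t}p_\tau^2\le Ck$ for all $t$ with probability at least $1-1/T$. We work on these events.

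*Price error.* Let $\tilde\phi=q_a+p/N$ in the version without billing totals, and $\tilde\phi=\phi_a$ in the version with them. Put $\tilde p_t=\tilde\phi^{-1}(d_t)$. These prices are i.i.d., with density at least $c$ on an interval $I\subset[c,\bar p]$ of length at least $c$.

By Lemma 1, $|\tilde p_t-p_a^*(d_t)|\le Cr/N$ in the first version. In the second version this difference is zero. Step 4 of the algorithm and $\tilde\phi'\ge\underline a$ imply

$$
|p_{t+1}-\tilde p_{t+1}|\le C\max_{p\in\{p_{t+1},\,\tilde p_{t+1}\}}|\hat\phi_t(p)-\tilde\phi(p)|. \tag{16}
$$

Apply (M1) on $[0,\bar p]$ and keep only the first $n_1$ terms of (15). This gives $\|g_t\|_{[0,\bar p]}^2\le Ck^4/n_1$ for all $t\ge n_1$. Also $(\hat m_t-m_a)^2\le Ck/n_1$. Markov's inequality and (16) then yield

$$
|p_t-\tilde p_t|\le Ck^{-5/2}\le\frac{|I|}{16k^2}\qquad(t>n_1). \tag{17}
$$

Divide $I$ into $16k^2$ equal cells. By Chernoff's bound and a union bound, the following holds with probability at least $1-1/T$. For every $t\in[2n_1,T]$, each cell contains at least $ct/k^2$ of the points $\tilde p_\tau$ with $n_1<\tau\le t$.

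Any subinterval of $I$ of length $|I|/(4k^2)$ contains three consecutive cells. By (17), it contains at least $ct/k^2$ posted prices. Hence (M1) and (15) give $\|g_t\|_I^2\le Ck^4/t$.

By Markov's inequality and (M2), $g_t^2+g_t'^2\le Ck^8/t$ within distance $|I|/k^2$ of $I$. Also $\sum_{\tau\le t}p_\tau^2\ge ct$, so $(\hat m_t-m_a)^2\le Ck/t$. Now (16) and (17) give

$$
(p_{t+1}-\tilde p_{t+1})^2\le Ck^8/t\qquad(t\ge2n_1).
$$

*Summation.* The excluded events contribute at most $CN$ to the regret. By (6), the rest is at most $CN(n_1+k^8\log T)$, plus $CNT(r/N)^2$ in the version without billing totals. ∎

### G. Proof of Proposition 1

If $q_a=q_{\tilde a}$ on an interval, the two populations have the same voltage $v_{N-1}(p)$. This function is algebraic, since the voltages form a nondegenerate solution of a polynomial system. Let $\Sigma$ be its compact Riemann surface. By (1), all voltages of both populations are meromorphic on $\Sigma$.

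Multiply (1) by the complex conjugate of $v_i$ and sum by parts. This shows that every complex solution satisfies

$$
\sum_{i=0}^{N-1}|v_{i+1}-v_i|^2\le|v_N-v_{N-1}|+\frac r{N^2}\sum_i|1-a_ip|.
$$

Hence $\max_i|v_i|\le C'(1+|p|)^{1/2}$, where primed constants may depend on $N$ and $r$. Substituting this bound into (1) gives

$$
|v_i|\ge c'\,\frac{|1-a_ip|}{(1+|p|)^{1/2}}\qquad(0\le i<N).
$$

So $v_i$ has poles over $p=\infty$. It is therefore nonconstant and has a zero on $\Sigma$. By the same inequality, every zero lies over $p=1/a_i$. Thus the function $v_i$ determines $a_i$.

In turn, $v_{i+1}$, $v_i$ and $a_i$ determine $v_{i-1}$ through (1). Induction downward from $i=N-1$ gives $a=\tilde a$. ∎
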